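# Adaptive Boundary Control of the Kuramoto–Sivashinsky Equation Under Intermittent Sensing: A Short Proof via a Gain-Weighted Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^2$ stability theorems of Belhadjoudja, Maghenem, Witrant and Prieur for the perturbed Kuramoto–Sivashinsky (KS) equation under intermittent sensing. Two subdomains are measured in turn, for durations bounded above and away from zero, and the state and its slope are held at zero where the subdomains meet. The destabilizing coefficient and the perturbation are bounded. We keep the original controllers and multiply the energy by a decaying exponential of the adaptive gain. The product obeys the same contraction inequality on every sensing cycle, whether or not the gain is being adapted. This one inequality gives global uniform ultimate boundedness (GUUB) when no bound on the perturbation is known, and input-to-state stability (ISS) when one is known. The coefficient need not be differentiable. As in the original work, the estimates concern strong closed-loop solutions defined for all positive times, whose existence is not addressed.

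## 1 Introduction

When a sensor serves several parts of a spatial domain in turn, each part spends some time without feedback. A controller must then recover, while it has measurements, what was lost while it had none. If the rate of loss is unknown, the gain needed for this has to be found online. We consider this problem for the perturbed KS equation

$$u_t+uu_x+\lambda(x)u_{xx}+u_{xxxx}=f(x,t),\qquad x\in(0,1),\tag{1}$$

with destabilizing coefficient $\lambda$ and perturbation $f$.

Boundary stabilization of (1) for small constant $\lambda$ goes back to [2]. Recent Fredholm designs allow large, space-dependent anti-diffusion, with full state measurement and small initial data [3]. Intermittent sensing was introduced in [4] for a known constant $\lambda$, and an adaptive design for unknown $\lambda$ followed in [5]. The closest work to ours is [1], which includes the perturbation and proves GUUB and ISS. Its proof estimates the measured and unmeasured intervals separately, shows by contradiction that adaptation stops, and controls the exceptional cycles by an induction on their number. The argument is carried out once for each of two adaptation laws. We know of no later, simpler proof.

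In this work, we prove Theorems 1 and 2 of [1] in full, under the dwell-time and boundedness assumptions of Section 2. The controller tests the decay of the energy $V$ once per cycle, and raises its gain $\hat\theta$ when the test fails. A failure costs at most a fixed factor in $V$ and adds at least a fixed amount to $\hat\theta$. For large $\mu$, the two effects cancel in

$$e^{-\mu\hat\theta}\,V,$$

provided the gain is read one cycle ahead. There are then no exceptional cycles to count, and we never need to show that adaptation stops. A completion of the square also replaces the interpolation inequality used in [1], which removes the assumption on $\lambda'$.

The controllers, the verification of the feedback inequality, and the observation that a large gain passes the test are due to [1]. The balance of growth and decay over a cycle appears in [4]. Weighting a Lyapunov function by the exponential of an auxiliary clock is a known device for hybrid systems; see [6, Section 4]. Our contribution is to let the adaptive gain serve as that clock. No result from these works is used without proof.

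Section 2 states the problem, and Section 3 gives the feedback and the energy inequality. The main proof is in Section 4. Section 5 covers the full-sensing theorem of [1] for completeness.

**Notation.** We write $H^4$ for the usual Sobolev space, $\mathbf 1_I$ for the indicator of a set $I$, and $\operatorname{sgn}$ for the sign function, with $\operatorname{sgn}0=0$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.

## 2 Intermittent sensing and control location

This section recalls the setting of [1].

### 2.1 Intermittent sensing

Fix $Y\in(0,1)$ and times $0=t_1<t_2<\cdots$. The state is available on $(0,Y)$ during $I_1$ and on $(Y,1)$ during $I_2$, where

$$I_1:=\bigcup_{k\ge1}[t_{2k-1},t_{2k}),\qquad I_2:=\bigcup_{k\ge1}[t_{2k},t_{2k+1}).$$

**Assumption 1.** For $i\in\{1,2\}$, the lengths of the intervals forming $I_i$ lie between two constants $0<\underline T_i\le\overline T_i$.

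We set $\underline T:=\min\{\underline T_1,\underline T_2\}$ and $\overline T:=\overline T_1+\overline T_2$.

### 2.2 Control locations

Let $w$ and $v$ be the restrictions of the state to $(0,Y)$ and $(Y,1)$. Each solves (1) on its own subdomain, with

$$\begin{aligned}w(0)&=u_1,& w_x(0)&=w(Y)=w_x(Y)=0,\\ v(1)&=u_2,& v_x(1)&=v(Y)=v_x(Y)=0,\end{aligned}\tag{2}$$

where $u_1,u_2$ are the inputs. The energies are

$$V_1:=\frac12\int_0^Yw^2\,dx,\qquad V_2:=\frac12\int_Y^1v^2\,dx.$$

A *solution* means a strong solution defined for all $t\ge0$. We use only the following properties, on which the computations in [1] also rest. The energies are locally absolutely continuous on $[0,\infty)$. For almost every (a.e.) $t$, the functions $w(\cdot,t)$ and $v(\cdot,t)$ belong to $H^4$, equations (1)–(2) hold, $\dot V_1=\int_0^Y ww_t\,dx$, and $\dot V_2=\int_Y^1 vv_t\,dx$.

**Assumption 2.** The functions $\lambda$ and $f$ are measurable, and $|\lambda|\le\bar\lambda$ and $|f|\le\bar f$ a.e. for some constants $\bar\lambda,\bar f\ge0$.

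This is weaker than [1, Assumption 2], which also requires $\lambda$ to be absolutely continuous with bounded derivative on each subdomain. We set $C_1:=\sqrt{2Y}\,\bar f$ and $C_2:=\sqrt{2(1-Y)}\,\bar f$.

## 3 General approach

Two direct computations, both given in the Appendix, reduce the problem to a scalar inequality.

**Lemma 1.** *Under Assumption 2, for every $\rho>0$, solutions to (1)–(2) satisfy, for a.e. $t$,*

$$\begin{aligned}\dot V_1&\le\Big(\frac{\bar\lambda^2}2+\rho\Big)V_1+\frac{C_1^2}{4\rho}+\frac{u_1^3}3+u_1w_{xxx}(0),\\ \dot V_2&\le\Big(\frac{\bar\lambda^2}2+\rho\Big)V_2+\frac{C_2^2}{4\rho}-\frac{u_2^3}3-u_2v_{xxx}(1).\end{aligned}$$

Fix $\varepsilon,\delta>0$ with $\varepsilon\delta\ge1$, $\varepsilon^2\delta\ge1$ and $\varepsilon^3\delta^2\ge\varepsilon\delta+\varepsilon/3+1$. The feedback of [1] is

$$\kappa(V,\omega,\hat\theta):=\begin{cases}-\operatorname{sgn}(\omega)V^{1/3}&\text{if }|\omega|\ge(\hat\theta+\tfrac13)V^{2/3},\\ -\varepsilon(\hat\theta+\delta)V^{1/3}&\text{otherwise.}\end{cases}$$

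**Lemma 2.** *For all $V,\hat\theta\ge0$ and $\omega\in\mathbb R$, the value $\kappa=\kappa(V,\omega,\hat\theta)$ satisfies*

$$\frac{\kappa^3}3+\kappa\omega\le-\hat\theta V,\qquad|\kappa|\le\varepsilon(\hat\theta+\delta)V^{1/3}.\tag{3}$$

Given gains $\hat\theta_1,\hat\theta_2\ge0$, the inputs are

$$(u_1,u_2):=\begin{cases}\big(\kappa(V_1,w_{xxx}(0),\hat\theta_1),\,0\big)&\text{on }I_1,\\ \big(0,\,-\kappa(V_2,v_{xxx}(1),\hat\theta_2)\big)&\text{on }I_2.\end{cases}\tag{4}$$

Let $\theta:=1+\bar\lambda^2/2$. Lemma 1 with $\rho=1$ and Lemma 2 give $\dot V_i\le(\theta-\hat\theta_i\mathbf 1_{I_i})V_i+C_i^2/4$ a.e. Since $\theta\ge1$, we have $\int_s^te^{\theta(t-r)}dr\le e^{\theta(t-s)}$. Grönwall's inequality therefore yields, for $0\le s\le t$,

$$V_i(t)\le\exp\Big(\theta(t-s)-\int_s^t\hat\theta_i\mathbf 1_{I_i}\,dr\Big)V_i(s)+\frac{C_i^2}4e^{\theta(t-s)}.\tag{5}$$

## 4 Results under intermittent sensing

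We first write the two adaptation laws of [1] in a common form. Fix $i\in\{1,2\}$ and, for $n\ge0$, let

$$s_n:=t_{2n+i},\qquad\tau_n:=s_{n+1}-s_n,\qquad J_n:=[s_n,t_{2n+i+1}).$$

Thus $I_i=\bigcup_nJ_n$, and the cycle $[s_n,s_{n+1}]$ begins with the sensing window $J_n$. By Assumption 1, $s_0\le\overline T$ and $\underline T\le|J_n|\le\tau_n\le\overline T$.

**Adaptation rule.** Let $\sigma,\Delta_i>0$, and let $h_i:[0,\infty)\to[0,\infty)$ be nondecreasing. We say that cycle $n$ *passes* if

$$V_i(s_{n+1})\le e^{-\sigma\tau_n}V_i(s_n)+\Big(c_n+\frac{c_n^2}4\Big)e^{(\hat\theta_i(s_n)+1)\tau_n},\qquad c_n:=h_i(\hat\theta_i(s_n)),\tag{6}$$

and that it *fails* otherwise. The gain $\hat\theta_i$ is continuous and starts from $\hat\theta_i(0)\ge0$. It grows at rate $\Delta_i$ on $J_{n+1}$ whenever cycle $n$ fails, and is constant on the remaining intervals.

Algorithms 1 and 2 of [1] are the cases $h_i(g)=g$ and $h_i\equiv C_i$, respectively; the index $k$ there equals $n+2$. The next lemma treats both. Set

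$$A:=(\theta+\sigma)\overline T.$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\hat\theta_i$ follow the adaptation rule. Suppose that $G_i\ge A/\underline T$ satisfies $h_i(G_i)\ge C_i$. Then every solution to (1), (2), (4) satisfies, for all $t\ge0$,*

$$\hat\theta_i(t)\le M_i,\qquad V_i(t)\le\gamma_i\big(e^{-\sigma t}V_i(0)+3\beta_i\big),\tag{7}$$

*where*

$$\begin{aligned}M_i&:=\max\{\hat\theta_i(0),G_i\}+2\Delta_i\overline T,\qquad \gamma_i:=\exp\Big(2A+\frac{AM_i}{\Delta_i\underline T}\Big),\\ \beta_i&:=\frac{b_i}{1-e^{-\sigma\underline T}},\qquad b_i:=\Big(h_i(M_i)+\frac{h_i(M_i)^2}4\Big)e^{(M_i+1)\overline T}.\end{aligned}$$

*Proof.* We drop the index $i$.

*Step 1: The gain is bounded.* Suppose that $\hat\theta(s_n)\ge G$, and apply (5) on $[s_n,s_{n+1}]$. As $\hat\theta$ is nondecreasing, the first exponent is at most $\theta\tau_n-G\underline T\le-\sigma\tau_n$. Moreover, $c_n\ge C$ and $\hat\theta(s_n)\ge G\ge\theta$, so the last term of (5) is at most that of (6). Hence cycle $n$ passes.

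If $\hat\theta$ never reaches $G$, then $\hat\theta\le M$. Otherwise, let $t^*$ be the first time at which $\hat\theta\ge G$, and let $s_m$ be the first cycle start with $s_m\ge t^*$. All cycles $n\ge m$ pass, so $\hat\theta$ is constant from $s_{m+1}\le t^*+2\overline T$ onward. Its growth rate is at most $\Delta$, and thus $\hat\theta\le\hat\theta(t^*)+2\Delta\overline T=M$.

*Step 2: The weighted energy contracts on every cycle.* By Step 1, $b$ bounds the last term of (6). Also $b\ge C^2/4$, so (5) gives

$$V(t)\le e^A\big(e^{-\sigma(t-s)}V(s)+b\big)\qquad\text{whenever }0\le t-s\le\overline T.\tag{8}$$

Define

$$\mu:=\frac A{\Delta\underline T},\qquad p_n:=e^{-\mu\hat\theta(s_{n+1})}\in[e^{-\mu M},1],\qquad W_n:=p_nV(s_n).$$

If cycle $n$ passes, then $p_{n+1}=p_n$, and we multiply (6) by $p_{n+1}$. If it fails, the gain rises by at least $\Delta\underline T$ on $J_{n+1}$. Then $p_{n+1}\le e^{-A}p_n$, and we multiply (8), taken on $[s_n,s_{n+1}]$, by $p_{n+1}$. In both cases,

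$$W_{n+1}\le e^{-\sigma\tau_n}W_n+b.\tag{9}$$

*Step 3: Return to the energy.* Since $\tau_n\ge\underline T$, iterating (9) gives $W_n\le e^{-\sigma(s_n-s_0)}W_0+\beta$. The bounds on $p_n$ then imply

$$V(s_n)\le e^{\mu M}\big(e^{-\sigma(s_n-s_0)}V(s_0)+\beta\big).$$

For $t\in[s_n,s_{n+1}]$, combine this with (8) on $[0,s_0]$ and on $[s_n,t]$. As $b\le\beta$, we get

$$V(t)\le e^{2A+\mu M}\big(e^{-\sigma t}V(0)+3\beta\big),$$

which is (7). For $t\le s_0$, (8) alone suffices. ∎

**Remark 1.** The weight $p_n$ does the job of the counting factor in the proof of [1, Lemma 6]. Because the gain already records the failures, no count is needed. The weight is used only in the analysis, so reading the gain at $s_{n+1}$ raises no causality issue.

### 4.1 Unknown perturbation range

With $h_i(g)=g$, the controller uses none of $\bar f$, $\bar\lambda$, $\underline T_i$, $\overline T_i$.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold. Use the inputs (4) and the adaptation rule with $h_i(g)=g$, and fix the initial gains. Then there are constants $r,M>0$, independent of the initial state, such that the solutions to (1)–(2) have the following properties.*

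- *$L^2$-GUUB: for each $R>0$ there is $T(R)\ge0$ such that $V_1(0)+V_2(0)\le R$ implies $V_1(t)+V_2(t)\le r$ for all $t\ge T(R)$.*
- *Both gains stay in $[0,M]$.*
- *Both inputs are bounded.*

*Proof.* Apply Lemma 3 with $G_i:=\max\{A/\underline T,C_i\}$. Put $M:=\max_iM_i$, $\gamma:=\max_i\gamma_i$ and $B:=3(\gamma_1\beta_1+\gamma_2\beta_2)$. Summing (7) over $i$ gives

$$V_1(t)+V_2(t)\le\gamma e^{-\sigma t}\big(V_1(0)+V_2(0)\big)+B.\tag{10}$$

We may therefore take $r:=B+1$ and $T(R):=\sigma^{-1}\log(1+\gamma R)$. By (3), $|u_i|\le\varepsilon(M+\delta)V_i^{1/3}$, which is bounded by (10). ∎

### 4.2 Known perturbation range

When $\bar f$ is available, the controller can use $h_i\equiv C_i$.

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1 and 2 hold. Use the inputs (4) and the adaptation rule with $h_i\equiv C_i$, and fix the initial gains. Then there are constants $\gamma\ge1$ and $M,k_1,k_2>0$, independent of the initial state and of $\bar f$, such that the solutions to (1)–(2) have the following properties.*

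- *$L^2$-ISS: with the class $\mathcal K$ function $\Phi(\bar f):=k_1\bar f+k_2\bar f^2$,*
$$V_1(t)+V_2(t)\le\gamma e^{-\sigma t}\big(V_1(0)+V_2(0)\big)+\Phi(\bar f)\qquad\forall t\ge0.$$
- *Both gains stay in $[0,M]$.*
- *Both inputs are bounded, and they tend to zero if $\bar f=0$.*

*Proof.* Apply Lemma 3 with $G_i:=A/\underline T$, and define $M,\gamma,B$ as above, so that (10) holds. Now $M_i$ and $\gamma_i$ do not involve $\bar f$, and $\beta_i$ is $C_i+C_i^2/4$ times a positive constant independent of $\bar f$. Hence $B=k_1\bar f+k_2\bar f^2$. The claims on the inputs follow from (10) and $|u_i|\le\varepsilon(M+\delta)V_i^{1/3}$. ∎

**Remark 2.** The constants $\gamma$ and $M$ constructed in [1] depend on $\bar f$. Here they do not, because the perturbation enters (5) only through the additive term.

## 5 Result under full sensing

Suppose now that the whole state is always measured, and impose

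$$u(0)=u_1:=\kappa(V,u_{xxx}(0),\hat\theta),\qquad u_x(0)=u(1)=u_x(1)=0,\tag{11}$$

where $V:=\frac12\int_0^1u^2dx$. Solutions are understood as in Section 2.2.

Algorithm 3 of [1] has parameters $\Delta,\tau,\nu,\sigma>0$, where $\nu$ is called $\epsilon$ there. The gain equals $\hat\theta(0)\ge0$ on $[0,\tau]$. On each period $[k\tau,(k+1)\tau]$ with $k\ge1$, it keeps the value $\hat\theta(k\tau)$ as long as

$$V(t)\le e^{-\sigma(t-k\tau)}V(k\tau)+\nu/\sigma.\tag{12}$$

Once (12) is violated, it equals $\hat\theta(k\tau)+\Delta$ for the rest of the period.

**Theorem 3** ([1, Theorem 3]). *Under Assumption 2 and this adaptation law, along every solution to (1), (11), the gain has a bound independent of the initial state, the input is bounded, and*

$$\limsup_{t\to\infty}V(t)\le\frac{2\nu}{\sigma(1-e^{-\sigma\tau})}.$$

*The right-hand side can be made arbitrarily small by the choice of $\nu$, without knowing $\bar f$.*

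*Proof.* We follow [1], with Lemma 1 as the energy estimate. Its first inequality also holds for $Y=1$. Taking $\rho:=1+\bar f^2/(2\nu)$ and $G:=\bar\lambda^2/2+\rho+\sigma$, we obtain from (3)

$$\dot V\le(G-\sigma-\hat\theta)V+\nu.$$

Thus (12) holds throughout any period that starts with $\hat\theta\ge G$. It follows that $\hat\theta\le\max\{\hat\theta(0),G+\Delta\}$, so the gain jumps finitely often and (12) holds on all sufficiently late periods. Iterating (12) gives $\limsup_kV(k\tau)\le\nu/(\sigma(1-e^{-\sigma\tau}))$, and one more use of (12) gives the stated bound. In particular the continuous function $V$ is bounded, and so is $u_1$ by (3). ∎

## 6 Conclusion

Both intermittent-sensing theorems of [1] follow from the recursion (9) for the gain-weighted energy. The two adaptation laws differ only in the choice of $h_i$ and $G_i$ in Lemma 3. Among the properties of the coefficient $\lambda$, only boundedness is used. Well-posedness of the closed loop under the discontinuous feedback (4) is a separate question, which neither [1] nor this paper settles.

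## Appendix

**Proof of Lemma 1.** Let $z$ denote $w$ or $v$, and let $(x_0,x_1)$ be its subdomain. Since $z_x$ vanishes at both ends, multiplying (1) by $z$ and integrating by parts gives

$$\frac d{dt}\,\frac12\int_{x_0}^{x_1}z^2dx=-\Big[\frac{z^3}3+zz_{xxx}\Big]_{x_0}^{x_1}+\int_{x_0}^{x_1}\big(-z_{xx}^2-\lambda zz_{xx}+fz\big)dx.$$

We bound the integrand pointwise:

$$-z_{xx}^2-\lambda zz_{xx}=\frac{\lambda^2z^2}4-\Big(z_{xx}+\frac{\lambda z}2\Big)^2\le\frac{\bar\lambda^2z^2}4,\qquad fz\le\frac{\rho z^2}2+\frac{\bar f^2}{2\rho}.$$

Integrating and inserting (2) gives both inequalities. ∎

**Proof of Lemma 2** (the computation of [1]). The bound on $|\kappa|$ follows from $\varepsilon\delta\ge1$. In the first branch of $\kappa$,

$$\kappa^3/3+\kappa\omega\le V/3-|\omega|V^{1/3}\le-\hat\theta V.$$

In the second branch, put $q:=\varepsilon(\hat\theta+\delta)$. Then $\kappa^3/3+\kappa\omega+\hat\theta V\le-PV/3$, where

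$$\begin{aligned}P&:=q^3-q(3\hat\theta+1)-3\hat\theta\\&=\varepsilon^3\hat\theta^3+3\varepsilon(\varepsilon^2\delta-1)\hat\theta^2+3\Big(\varepsilon^3\delta^2-\varepsilon\delta-\frac\varepsilon3-1\Big)\hat\theta+\varepsilon\delta(\varepsilon^2\delta^2-1).\end{aligned}$$

The conditions on $(\varepsilon,\delta)$ make every coefficient nonnegative, so $P\ge0$. ∎
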